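# A one-minimization proof of the normal cone characterization of free disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jofré and Rivera characterized free disposal, for closed epilipschitzian subsets of $\mathbb{R}^n$, by a sign condition on Clarke's normal cone. We prove their theorem from the definitions by minimizing a single quadratic polynomial. The proof applies to every closed subset of $\mathbb{R}^n$ and every cone of disposal directions.

*Keywords:* Free disposal; Clarke's normal cone; Invariant sets; Quadratic penalty

## 1. Introduction

This note gives an elementary proof of Theorem 3.1 of Jofré and Rivera (2006). For a closed epilipschitzian set $V\subseteq\mathbb{R}^n$ and a closed convex cone $L$, that theorem says that $V-L\subseteq V$ exactly when every Clarke normal to $V$ is nonnegative on $L$. When $V$ is a production set and $L$ is the positive orthant, it identifies free disposal with the nonnegativity of marginal prices.

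The idea of our proof is to charge a fee for disposal. Suppose that discarding a bundle $\ell$ leads from $V$ to a point $z$ outside $V$. We minimize the squared error in reaching $z$ plus a small fee per unit of $\ell$ discarded. One first order condition says that the optimal error is a normal vector, and the other says that this vector gives $\ell$ a negative value. We need only two facts from calculus: a continuous function attains its minimum on a nonempty compact set, and a derivative vanishes at an interior minimum.

The original argument relies on approximation by proximal normals and on the properties of interior tangent directions.[^1] Ours uses neither, and so it does not need the epilipschitzian assumption. That this assumption can be dropped is already known. It follows from the flow invariance theorems of Bony (1969), Brezis (1970) and Clarke (1975), applied to a constant vector field. Moreover, Jofré and Jourani (2015) characterize free disposal in infinite dimensions, for sets and cones that may have empty interior. The simplest earlier proof known to us is the flow invariance one, which estimates the distance to $V$ all along a trajectory. We compare it with ours in Remark 3.1.

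Our contribution is therefore the proof, whose ingredients are classical. The linear term is the one that turns Rolle's theorem into the mean value theorem. Combining it with a quadratic penalty is familiar from nonsmooth mean value inequalities (see Clarke and Ledyaev (1994) and Clarke et al. (1998), Chap. 3).[^2] The point here is that one fixed penalty produces the required normal exactly, with no limit in the penalty parameter.

[^1]: As printed, two of its steps need further justification. An arbitrary Clarke normal is written as a limit of proximal normals, although in general a closed convex hull must also be taken. Also, a direction interior to the tangent cone at the starting point $v_0$ is used at another point $q_0$.

[^2]: For related results, see Clarke et al. (1993) on monotone functions and Rockafellar and Wets (1998), Chap. 6, on recession directions of nonconvex sets.

## 2. Preliminaries

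We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $\mathrm{bd}\,V$ for the boundary of $V\subseteq\mathbb{R}^n$, and $d_V(z)=\inf\{\|z-x\|: x\in V\}$. A *cone* is a set stable under multiplication by positive scalars. The *polar* of a set $W$ is $W^\circ=\{p: p\cdot w\le 0,\ \forall w\in W\}$, so that

$$-L^\circ=\{p\in\mathbb{R}^n : p\cdot\ell\ge 0,\ \forall \ell\in L\}.$$

Tangents and normals are those of Clarke (1983), as in Jofré and Rivera (2006). A vector $q$ belongs to the *tangent cone* $T_c(V,v)$ at $v\in V$ when, for all sequences $v_k\to v$ in $V$ and $t_k\to0^+$, one can find $q_k\to q$ with $v_k+t_kq_k\in V$. It is enough to have this for large $k$, since the other $q_k$ may be set to zero. The *normal cone* is $N_c(V,v)=T_c(V,v)^\circ$.

At an interior point of $V$ we have $T_c(V,v)=\mathbb{R}^n$ and $N_c(V,v)=\{0\}$. Hence it makes no difference whether the inclusion $N_c(V,v)\subseteq-L^\circ$ is required on $V$ or only on its boundary points.

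## 3. Main result

**Theorem 3.1.** *Let $V\subseteq\mathbb{R}^n$ be closed and let $L\subseteq\mathbb{R}^n$ be a cone. Then $V-L\subseteq V$ if and only if $N_c(V,v)\subseteq-L^\circ$ for every $v\in V$.*

**Proof.** Assume $V-L\subseteq V$, and let $v\in V$ and $\ell\in L$. The constant choice $q_k=-\ell$ shows that $-\ell\in T_c(V,v)$. Hence $p\cdot\ell\ge0$ for every $p\in N_c(V,v)$.

Assume instead that $z=v-\ell\notin V$ for some $v\in V$ and $\ell\in L$. Fix $0<\varepsilon<d_V(z)^2$ and minimize

$$F(x,t)=\|z+t\ell-x\|^2+\varepsilon t\qquad\text{over } x\in V,\ t\ge0 .$$

The feasible points with $F\le\varepsilon$ include $(v,1)$. They form a closed set, which is bounded because on it

$$0\le t\le1\quad\text{and}\quad\|z+t\ell-x\|^2\le\varepsilon. \tag{1}$$

So there is a minimizer $(w,s)$, and $s>0$ because $F(x,0)\ge d_V(z)^2>\varepsilon$ for $x\in V$. Put $p=z+s\ell-w$. The derivative of $F(w,\cdot)$ vanishes at $s$, that is,

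$$2\,p\cdot\ell=-\varepsilon<0. \tag{2}$$

Now let $q\in T_c(V,w)$. Taking $v_k=w$ and $t_k=1/k$ in the definition gives $q_k\to q$ with $w+q_k/k\in V$. By minimality,

$$0\le k\,\big[F(w+q_k/k,\,s)-F(w,s)\big]=-2\,p\cdot q_k+\|q_k\|^2/k\ \longrightarrow\ -2\,p\cdot q .$$

Thus $p\in N_c(V,w)$, while $p\notin-L^\circ$ by (2). □

**Remark 3.1.** The flow invariance proof of sufficiency runs as follows (see Redheffer (1972), or Alaoui et al. (2026) for a recent instance). One introduces $g(t)=d_V(v-t\ell)^2$, which is continuous but need not be differentiable. For each $t$ one selects a point of $V$ nearest to $v-t\ell$, checks that it yields a normal, and uses the hypothesis there to bound the right increments of $g$. One must then pass from these local bounds to $g(1)\le g(0)$. This takes a monotonicity or Gronwall lemma for Dini derivatives, or a summation over partitions whose mesh tends to zero, as in the proximal aiming method of Clarke et al. (1998), Chap. 4.

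Our proof keeps the standard check that a nearest point yields a normal, which is its last display. Minimizing jointly in $x$ and $t$ replaces all the other steps. Only one normal at one point is considered, only a polynomial is differentiated, and no estimate has to be propagated along the segment.

**Remark 3.2.** The proof also gives a local statement. Let $V$ be closed, $L$ a cone and $U$ an open convex set. Then

$$\big[(V\cap U)-L\big]\cap U\subseteq V\quad\Longleftrightarrow\quad N_c(V,v)\subseteq-L^\circ\ \text{ for all } v\in V\cap U .$$

For the direct implication, let $v\in V\cap U$ and $\ell\in L$. Both $v_k$ and $v_k-t_k\ell$ lie in $U$ for large $k$, so the choice $q_k=-\ell$ still works. For the converse, let $v\in V\cap U$ and $z=v-\ell\in U\setminus V$ with $\ell\in L$. By (1), the point $w$ is within $\sqrt\varepsilon$ of the segment $[z,v]$, which is a compact subset of $U$. Hence $w\in V\cap U$ if $\varepsilon$ is chosen small enough, and the normal condition fails at $w$.

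**Remark 3.3.** Theorem 3.1 contains the variant that Jofré and Rivera state without proof in their Remark 3.1, where $V$ is closed and $L$ is a closed convex cone with nonempty interior. Closedness of $V$ cannot be omitted. The set $V=\mathbb{R}\setminus\{0\}$ has normal cone $\{0\}$ at each of its points, yet $V-\mathbb{R}_+\not\subseteq V$.

## 4. Application to economics

The choices $L=\mathbb{R}^n_+$ and $L=-\mathbb{R}^n_+$ in Theorem 3.1 give the two economic characterizations of Jofré and Rivera (2006), stated here with closedness made explicit.[^3]

**Proposition 4.1.** *For a closed production set $Y\subseteq\mathbb{R}^n$, free disposal, $Y-\mathbb{R}^n_+\subseteq Y$, is equivalent to*

$$N_c(Y,y)\subseteq\mathbb{R}^n_+\quad\text{for all } y\in\mathrm{bd}\,Y.$$

*For a preference correspondence $P$ with closed values in $\mathbb{R}^n$, monotonicity, $P(x)+\mathbb{R}^n_+\subseteq P(x)$ for all $x$, is equivalent to*

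$$N_c(P(x),x')\subseteq-\mathbb{R}^n_+\quad\text{for all } x \text{ and all } x'\in\mathrm{bd}\,P(x).$$

**Remark 4.1.** For $V=Y$, the function $F$ is the cost of a firm that has promised the infeasible net output $z$. The firm chooses a plan $x\in Y$, discards $t$ units of the bundle $\ell$ at a fee of $\varepsilon$ per unit, and is fined the squared gap between its delivery $x-t\ell$ and $z$. At the optimum, the shadow price of output is $2p$. This price belongs to $N_c(Y,w)$, so it obeys the marginal pricing rule. Equation (2) says that it values the discarded bundle at exactly minus the disposal fee.

[^3]: Their definition of monotonicity, $\mathrm{cl}\,P(x)+\mathbb{R}^n_+\subseteq P(x)$, already forces $P(x)$ to be closed, because $0\in\mathbb{R}^n_+$.

## References

Alaoui, S.B., Wafo Wembe, E.J., Saoud, A., 2026. Algebraic characterization of time-varying set invariance. arXiv:2611.03346.

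Bony, J.-M., 1969. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Annales de l'Institut Fourier 19, 277–304.

Brezis, H., 1970. On a characterization of flow-invariant sets. Communications on Pure and Applied Mathematics 23, 261–263.

Clarke, F.H., 1975. Generalized gradients and applications. Transactions of the American Mathematical Society 205, 247–262.

Clarke, F.H., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.

Clarke, F.H., Ledyaev, Yu.S., 1994. Mean value inequalities in Hilbert space. Transactions of the American Mathematical Society 344, 307–324.

Clarke, F.H., Stern, R.J., Wolenski, P.R., 1993. Subgradient criteria for monotonicity, the Lipschitz condition, and convexity. Canadian Journal of Mathematics 45, 1167–1183.

Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R., 1998. Nonsmooth Analysis and Control Theory. Springer, New York.

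Jofré, A., Jourani, A., 2015. Characterizations of the free disposal condition for nonconvex economies on infinite dimensional commodity spaces. SIAM Journal on Optimization 25, 699–712.

Jofré, A., Rivera Cayupi, J., 2006. An intrinsic characterization of free disposal hypothesis. Economics Letters 92, 423–427.

Redheffer, R.M., 1972. The theorems of Bony and Brezis on flow-invariant sets. American Mathematical Monthly 79, 740–747.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer, Berlin.
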